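\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\QH}{\mathit{QH}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{When Do Experiments Determine the Least Harmful Action?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beckers, Chockler, and Halpern proposed a quantitative notion of harm that departs from expected utility through actual causation, probability weighting, and a concern for fairness. We ask which such departures can be acted on using experimental evidence alone. Fix a finite acyclic causal graph with finite ranges, allow arbitrary confounding, and take any account of harm that satisfies three weak conditions. A \emph{harm standard} scores each action by a continuous, strictly increasing function of the probabilities of the cases in which that action causes harm, and gives harmless actions the score $0$. We prove that experiments always determine a least harmful action if and only if maximizing a fixed expected utility always yields one. Linearity in the probabilities is a conclusion here, not an assumption. For the definition of Beckers, Chockler, and Halpern, we find exactly the graphs that admit such a standard, assuming that mediators have at least three values. We also show that such a standard must add across individuals if it depends only on the distribution of their harms and their harm levels form a grid. Finally, for two actions, binary individual outcomes, and risks of at most $1/2$, we prove an approximate version for monotone normalized scores, with constants independent of the size of the population.
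\end{abstract}

\section{Introduction}

Doctors, regulators, and designers of AI systems are often expected to choose the least harmful of their options. Beckers, Chockler, and Halpern \cite{BCHa,BCHb} (BCH from now on) gave this demand a precise meaning. On their account, an action harms someone if it is an actual cause of an outcome that is worse than both a contrasting outcome and a default. They argue that societal harm should not simply be the sum of expected individual harms. It may matter whether a risk is small or large, and whether it is spread widely or concentrated on a few people.

BCH compute harm in a given causal model. A decision maker usually has only the results of experiments, in which no subject is observed under two actions. It is well known that such results do not determine the amount of harm \cite{TP}. But a decision requires much less: it suffices to find one action that is least harmful. One might therefore hope for a way of quantifying harm that has the features BCH want and can still be acted on. The following example shows the difficulty.

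\begin{example}\label{ex:two}
Ann dies with probability $0.4$ under policy $0$ and $0.2$ under policy $1$. For Bob the numbers are reversed. Their fates are independent, and a policy harms a person if that person dies under it and would have lived under the other.

In one model, the contexts that are fatal to Ann under the two policies are disjoint, while for Bob they are nested. The risks of harm to Ann and Bob are then $(0.4,0)$ under policy $0$ and $(0.2,0.2)$ under policy $1$. In a second model, Ann's fatal contexts are nested and Bob's are disjoint. The risks are then $(0.2,0.2)$ and $(0,0.4)$. Someone who prefers to spread risk should choose policy $1$ in the first model and policy $0$ in the second. No experiment distinguishes the two models.
\end{example}

The example defeats particular proposals. It leaves open whether some other combination of a definition of causation, a scale of harm, and a method of aggregation does better. We answer this question for all \emph{harm standards}: scores that are continuous and strictly increasing functions of the probabilities of the cases in which an action causes harm. Call a standard \emph{learnable} if exact experimental probabilities always determine a least harmful action. We work with finite acyclic models and do not restrict confounding.

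Our main result (Theorem~\ref{thm:main}) is that \emph{a harm standard is learnable if and only if maximizing a fixed expected utility always minimizes it}. The utility depends only on the actual outcome and on background variables. The result holds for every graph, every number of actions and individuals, and every account of harm that satisfies three weak conditions. It allows experiments on every mechanism in the graph. So if all those experiments together always suffice, then one randomized trial of the actions already does.

We then determine what remains of the BCH proposal. When mediators have at least three values, their account admits a learnable standard exactly when the paths from the action to the outcome satisfy a simple condition (Theorem~\ref{thm:graph}). When harm levels form a grid, a learnable standard that looks only at the distribution of harms must choose by a weighted sum over individuals (Theorem~\ref{thm:sum}). In the two-action, binary-outcome setting with risks at most $1/2$, we show that the unavoidable error of a monotone normalized score is, up to absolute constants, its distance from a weighted sum (Theorem~\ref{thm:stable}).

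The closest earlier result is due to Koch and Imai \cite{KI} (KI from now on). They characterize the counterfactual losses whose \emph{expectations} have identified differences. Their starting point, that actions are compared by an expectation, is what BCH dispute and what we derive.

Section~\ref{sec:models} gives the definitions. Section~\ref{sec:main} states the main theorem, and Sections~\ref{sec:preempt} and~\ref{sec:agg} deal with preemption and aggregation. Sections~\ref{sec:compare} and~\ref{sec:medicine} relate the results to earlier work and to the debate in precision medicine, and Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the appendix.

\section{Causal Models, Harm, and Evidence}\label{sec:models}

Fix a finite directed acyclic graph whose nodes are variables, each with a finite range of at least two values. One root, $X$, is the decision; its values are \emph{actions}. Another variable, $O$, is the outcome. We assume that every variable other than $O$ is an ancestor of $O$, since no other variable can affect the outcome. The descendants of $X$ other than $O$ are \emph{mediators}. The remaining variables other than $X$ and $O$ form the (possibly empty) tuple $Z$ of \emph{background} variables. A \emph{world} is a setting of all variables other than $X$.

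Once the context (the setting of the exogenous variables) is fixed, the structural equation of each $V\ne X$ is a function $f_V$ from settings of its parents $\Pa(V)$ to its range. Following Balke and Pearl \cite{BP}, we work directly with these functions. A \emph{type} is a tuple $f=(f_V)_{V\ne X}$, and a \emph{model} is a probability $P$ on the finite set of types. Since exogenous variables may be shared, every such $P$ comes from a causal model with a probability on contexts. We write $\delta_f$ for the model concentrated on $f$. The world and the outcome that result from action $x$ in type $f$ are $W_x(f)$ and $O_x(f)$. The background $Z(f)$ does not depend on the action.

There are $n\ge1$ agents. Agent $i$ has a utility function $u_i$ on outcomes and a default utility $d_i$. Her \emph{shortfall} at $o$ is $s_i(o)=\max(0,d_i-u_i(o))$. An outcome is \emph{acceptable} if all shortfalls are $0$, and \emph{bad} otherwise. We assume that there are outcomes of both kinds, and fix an acceptable outcome $o^+$.

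Say that $o'$ is \emph{reachable from $x$} in $f$ if it results from setting $X$ to some action while holding some set of other variables at their values in $W_x(f)$. The outcome $O_x(f)$ is always reachable. Any other $o'$ is reachable exactly when $X=x$, rather than some alternative, is an actual cause of $O=O_x(f)$ rather than $O=o'$ under the modified Halpern--Pearl definition \cite{Hal}. The quantitative harm of BCH is thus
\begin{equation}\label{eq:qh}
\QH_i(x,f)=\max_{o'}\max\bigl(0,\min(d_i,u_i(o'))-u_i(O_x(f))\bigr)
= s_i(O_x(f))-\min_{o'}s_i(o'),
\end{equation}
where $o'$ ranges over the outcomes reachable from $x$ in $f$.

We want a notion of evidence that is as generous as possible.

\begin{definition}
A \emph{probe} chooses, for each $V\neq X$, one setting $p_V$ of $\Pa(V)$. Its \emph{result} on type $f$ is $(f_V(p_V))_{V\ne X}$. The \emph{evidence} $\Ev(P)$ is the list of the distributions, under $P$, of the results of all probes.
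\end{definition}

The settings $p_V$ need not be consistent with one another. The evidence determines the distribution of every experiment that runs each equation at most once per subject, on inputs of the experimenter's choice. (This is the constraint on experimentation studied by Raghavan and Bareinboim \cite{RB}.) In particular, it determines the joint distribution of all variables under every intervention that sets $X$ and any other variables.

\section{Harm Standards That Can Be Learned}\label{sec:main}

The main theorem does not depend on the details of (\ref{eq:qh}).

\begin{definition}
An \emph{account of harm} assigns to each action $x$ a set $C_x$ of types, those in which $x$ harms someone, such that:
\begin{description}
\item[\rm A1.] If $O_x(f)$ is acceptable, then $f\notin C_x$.
\item[\rm A2.] If $f_O$ is a constant function, then $f\notin C_x$.
\item[\rm A3.] If $O_x(f)$ is bad and $O_y(f)$ is acceptable for some action $y$, then $f\in C_x$.
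\end{description}
\end{definition}

A1 says that there is no harm when everyone reaches the default. A2 says that there is no harm when the outcome depends on nothing. A3 says that there is harm in the clearest but-for cases. All disputed cases of preemption and overdetermination are left open. The \emph{BCH account}, where $f\in C_x$ iff $\QH_i(x,f)>0$ for some $i$, satisfies A1--A3. So does its variant based on but-for causation.

\begin{definition}\label{def:standard}
Given an account of harm, a \emph{harm standard} gives each action $x$ a score
\[
R_x(P)=\rho_x\bigl((P(f))_{f\in C_x}\bigr),
\]
where $\rho_x$ is defined on nonnegative vectors with sum at most $1$, is continuous, is strictly increasing in each coordinate, and has $\rho_x(0)=0$. We write $\Opt(P)$ for the set of actions with least score. The standard is \emph{learnable on} a set $\mathcal U$ of models if there is a function $D$ with $D(\Ev(P))\in\Opt(P)$ for all $P\in\mathcal U$. It is \emph{learnable} if it is learnable on the set of all models.
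\end{definition}

For the BCH account, total expected harm $\sum_i\E_P\QH_i(x,\cdot)$ is a harm standard. So are the inequality-averse score $\sum_i(\E_P\QH_i(x,\cdot))^2$ and the catastrophe-averse score $\E_P(\sum_i\QH_i(x,\cdot))^2$. So is BCH's weighted score $\sum_i\sum_f w(P(f))\QH_i(x,f)$, with contexts identified with types, if $w$ is continuous and strictly increasing and $w(0)=0$. Different actions may be scored in unrelated ways. For example, the risks of a familiar action may be underweighted and those of a new one overweighted.

Learnability asks for little. The evidence need not determine the scores, their differences, or even the ranking of the actions. The rule $D$ need not be continuous or computable.

A \emph{loss function} is a function $\ell(z,o)$ of the background and the outcome that is $0$ if $o$ is acceptable and positive if $o$ is bad. The \emph{expected loss} of $x$ is $\E_P\,\ell(Z,O_x)$. Minimizing it amounts to maximizing the expectation of the utility $-\ell$.

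\begin{theorem}\label{thm:main}
For every account of harm, a harm standard is learnable if and only if there is a loss function $\ell$ such that, in every model $P$, every action that minimizes expected loss belongs to $\Opt(P)$. In that case $\ell$ can be chosen so that, whenever $P$ has full support, $\Opt(P)$ is exactly the set of actions that minimize expected loss.
\end{theorem}

A standard may be nonlinear, may treat acts and omissions differently, and may care about the route by which an outcome comes about or about what would otherwise have happened. If it is learnable, none of this affects its choices in any model with full support. The scores themselves need not be linear. With one agent, a binary outcome, and the graph $X\to O$, the standard $w(P(C_x))$ is learnable for every $w$ as above, but it just selects the actions with the best chance of an acceptable outcome.

The proof has three steps. We first describe the measurable quantities that vanish on all harmless types. This description implies that adding the same small risk to every action cannot change a learnable verdict. Near a tie, that invariance acts as an independence axiom and produces a local loss function. A convexity argument then shows that one loss function works everywhere.

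The local step is of independent interest, since one may object that learnability in \emph{all} models is too much to ask.

\begin{theorem}\label{thm:local}
Suppose that a harm standard is learnable on a neighborhood of a model $P$ with full support. Then there are a loss function $\ell$ and constants $c_x$ such that, for all models $Q$ sufficiently near $P$, the set $\Opt(Q)$ consists of the actions that minimize $\E_Q\,\ell(Z,O_x)+c_x$.
\end{theorem}

This says nothing when one action is strictly best at $P$. Its content concerns close calls. Near a tie with full support, either the boundary between the actions is that of an expected loss with fixed offsets, or the evidence does not always settle the decision.

\section{Harm When There Is Preemption}\label{sec:preempt}

Actual causation allows one action to cause harm, and another not to, although the outcome would have been the same whatever was done. One such verdict is enough to rule out learnability.

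\begin{corollary}\label{cor:preempt}
Suppose that in some type $f$ all actions yield the same outcome, while $f\in C_x$ and $f\notin C_y$ for some actions $x$ and $y$. Then no harm standard for this account is learnable.
\end{corollary}
\begin{proof}
In $\delta_f$, all actions minimize expected loss, whatever the loss function. But $R_x(\delta_f)>0=R_y(\delta_f)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For the BCH account, this is the only obstruction, and it can be read off the graph. A \emph{route} is a directed path from $X$ to $O$. A variable is \emph{private} to a route if it lies on that route and on no other.

\begin{theorem}\label{thm:graph}
Suppose that every mediator has at least three values. The following are equivalent for the BCH account.
\begin{enumerate}
\item[(a)] Some harm standard is learnable.
\item[(b)] Total expected harm is learnable.
\item[(c)] In every type, the set of reachable outcomes is the same for all actions.
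\item[(d)] Either there is only one route, or there are exactly two actions and every route has a private variable.
\end{enumerate}
\end{theorem}

\begin{example}
A drug affects survival through blood pressure and through kidney function, each of which has three levels, and in no other way. There are two routes, each with a private variable. If the choice is between giving and withholding the drug, a trial determines which has less expected harm, even though harm here is not merely but-for harm. If we add a direct effect of the drug on survival, or a third dose, then no harm standard is learnable.
\end{example}

\section{Aggregating Harm Across Individuals}\label{sec:agg}

Theorem~\ref{thm:main} allows any loss function, including one that penalizes an unequal distribution of shortfalls. That freedom disappears if the standard looks only at the harms. Call a standard for the BCH account \emph{impartial} if $R_x(P)$ is a function, the same for all $x$ and $P$, of the distribution of the vector $(\QH_i(x,\cdot))_{i\le n}$ under $P$. Call it \emph{anonymous} if, in addition, distributions that differ by a permutation of the agents get the same score.

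\begin{theorem}\label{thm:sum}
Suppose that the shortfall vectors $(s_1(o),\ldots,s_n(o))$ range over a grid $\prod_i\{0,\ldots,L_i\}$, where each $L_i\ge1$. If an impartial standard is learnable, then its loss function in Theorem~\ref{thm:main} has the form $\ell(z,o)=\sum_i\lambda_i s_i(o)$, with all $\lambda_i>0$. If the standard is anonymous, the $\lambda_i$ are equal.
\end{theorem}

When Theorem~\ref{thm:graph} also applies, condition (c) and (\ref{eq:qh}) show that an agent's expected shortfall and expected harm differ by an amount that does not depend on the action. In models with full support, a learnable anonymous standard therefore chooses exactly as total expected harm does. This is the method of aggregation that BCH set out to replace.

Could we do much better by tolerating a small error? We answer this in the setting of Example~\ref{ex:two}, with $n$ agents. The graph is $X\to O$, there are two actions, the outcomes are the vectors $o\in\{0,1\}^n$, and $s_i(o)=o_i$. The \emph{risk vector} of an action lists the probabilities with which it harms each agent. Consider the models in which both risk vectors lie in $K=[0,1/2]^n$.

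Let $\Phi:K\to\R$ score risk vectors. We assume only that $\Phi$ is nondecreasing in each coordinate and \emph{normalized}: $\Phi(t,\ldots,t)=t$. It need not be continuous. A \emph{rule} picks an action, possibly at random, as a function of the evidence. Its \emph{excess} in a model is the expected score of its choice minus the smaller of the two scores. Let $\varepsilon(\Phi)$ be the infimum, over rules, of the worst-case excess, and let
\[
\mathrm{dist}(\Phi)=\inf_{\lambda\in\R^n}\ \sup_{a\in K}|\Phi(a)-\lambda\cdot a|.
\]

\begin{theorem}\label{thm:stable}
In this setting, for every $n$ and every nondecreasing normalized $\Phi$,
\[
\mathrm{dist}(\Phi)/744\ \le\ \varepsilon(\Phi)\ \le\ 2\,\mathrm{dist}(\Phi).
\]
\end{theorem}

We have not optimized the constant. The point is that it does not depend on $n$. Many small departures from additivity, each nearly undetectable, cannot accumulate into a score that is almost learnable and yet far from every weighted sum.

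\section{Comparison to KI and to Decision Theory}\label{sec:compare}

KI evaluate an action by the expectation of a loss that depends on all potential outcomes. They prove that differences in this expectation are identified exactly when the loss is additive in the potential outcomes, up to a term that does not depend on the action. Koch, Imai, and Strzalecki \cite{KIS} axiomatize such criteria, taking the independence axiom as a premise. Theorem~\ref{thm:main} drops the assumption of linearity, asks only that one optimal action be identified, and allows both harm and evidence to involve the mechanisms of an arbitrary graph. Its conclusion is also stronger: with three or more actions, KI's additive losses can produce rankings that no ordinary loss produces. On the other hand, KI allow infinite outcome spaces and losses that are not harm standards, so our result does not contain theirs. They also note that, with two actions and a binary outcome, avoidable failure and failure lead to the same policies. This is the simplest case of the positive half of Theorem~\ref{thm:graph}.

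Shpitser and Pearl \cite{SP} determine which individual counterfactual probabilities are identified from experiments. That does not settle our question, since a decision may be identified when the probabilities on which it is based are not. The labeling of routes in our proof of Theorem~\ref{thm:graph} comes from work on path-specific effects \cite{ASP,ST}.

In decision theory, the argument that a monotone, translation-invariant ordering is linear goes back to Blackwell and Girshick \cite{BG}. It underlies the characterization of utilitarianism by d'Aspremont and Gevers \cite{AG}, and we use a local form of it in proving Theorem~\ref{thm:local}. There the invariance is an axiom; here it is forced by the limits of experiments. Bikhchandani and Segal \cite{BS} obtain a related collapse, showing that transitive preferences based on a possibly nonlinear functional of pairwise regret are expected-utility preferences. The conclusion of Theorem~\ref{thm:sum} is that of Harsanyi \cite{Har}, who assumes expected utility for both individuals and society. An approximate version of his theorem, which relaxes the Pareto condition, appears in \cite{Stab}. Our approximate version rests on a theorem of Kalton and Roberts \cite{KR}.

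\section{Consequences for Precision Medicine}\label{sec:medicine}

Mueller and Pearl \cite{MP} and Richens, Beard, and Thompson \cite{RBT} hold that treatment decisions should give extra weight to counterfactual harm. Dawid and Senn \cite{DS} and Sarvet and Stensrud \cite{SS} defend expected utility, in part because harm is not identified. Sawant and Stensrud \cite{Saw} add that pairwise comparisons of harm can be intransitive. Our standards always rank actions transitively, so the obstacle found here is a different one.

Harm-penalized utility, with default action $x_0$ and harm aversion $\lambda\ge0$, falls within our framework. Take one agent whose default is the highest utility, and let $C_x$ contain the types in which some action does strictly better than $x$. Maximizing harm-penalized utility is then the same as minimizing the harm standard
\[
\E_P\bigl[\max\nolimits_y u(O_y)-u(O_x)\bigr]+\lambda\,\E_P\max\bigl(0,u(O_{x_0})-u(O_x)\bigr).
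\]
Theorem~\ref{thm:main} shows that the objection to this rule does not depend on its particular form. Every harm standard whose choices on full-support models are not those of an expected loss leaves some decisions undetermined by experiments. This is compatible with the observation of Watson and Beckers \cite{WB} that bounds can settle the decision for particular data.

BCH's analysis of the two treatments in \cite{RBT} is a case in point. It includes a patient who would die under every option, and who is harmed by the lethal treatment but not by the ineffective one. By Corollary~\ref{cor:preempt}, no harm standard that respects this verdict is learnable.

\section{Discussion and Conclusion}\label{sec:discussion}

Of the ingredients that BCH add to expected utility, the default is fully compatible with learnability: it determines where the loss is zero. This bears on their question of whether a change in the default can be distinguished empirically from a change in the utility function. For someone who follows a learnable standard, choices in models with full support cannot make that distinction.

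Our results do not show that the other ingredients are ethically mistaken. They show that using them has a cost. One can accept that some decisions are undetermined. One can rely on assumptions that experiments cannot verify, such as monotonicity or the independence of the equations; these restrict the set of models in ways that Theorems~\ref{thm:main} and~\ref{thm:local} do not cover. Or one can apply weighting and fairness to people's prospects rather than to the harm actually caused, and so leave Definition~\ref{def:standard}.

Theorem~\ref{thm:main} also assumes continuity and strict monotonicity. It thus does not cover BCH's threshold penalty for disproportionate harm, or weighting functions that round small probabilities to zero. Example~\ref{ex:two} applies to these directly. With $0.2$ replaced by any $p\le1/3$, it defeats every symmetric score that distinguishes $(2p,0)$ from $(p,p)$. A full characterization without these two assumptions, or for models with independent equations, remains open.

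\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:local}}

We use one construction repeatedly. Let $X\to U_1\to\cdots\to U_r$ be a directed path, with $r\ge0$, and let $w,w'$ be worlds that differ exactly at $U_1,\ldots,U_r$. For an action $x$, the associated \emph{switch} is the following type. Variables off the path are constant at their value in $w$. The variable $U_1$ takes its $w$-value if $X=x$, and each later $U_j$ takes its $w$-value if $U_{j-1}$ does. Otherwise they take their $w'$-values. The switch yields $w$ under $x$ and $w'$ under all other actions.

For $o\ne o'$, fix a switch $t(x,z,o,o')$ along a route that has background $z$, yields $o$ under $x$, and yields $o'$ under all other actions. If $o$ is bad, A1 and A3 show that $t(x,z,o,o^+)$ lies in $C_x$ and in no other $C_y$. Likewise, $t(x,z,o^+,o)$ lies in every $C_y$ except $C_x$. Let $f^x$ be one type of this second kind. Let $N$ be the set of types that lie in no $C_x$, and let $f^+\in N$ be a type with constant equations and outcome $o^+$.

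Let $B$ be the set of pairs $(z,o)$ with $o$ bad, and define $\mu_x(P)\in\R^B$ by $\mu_x(P)(z,o)=P(Z=z,O_x=o)$. A loss function is a strictly positive vector $\ell\in\R^B$, and the expected loss of $x$ is $\ell\cdot\mu_x(P)$. Write $P\equiv Q$ if $\mu_x(Q)-\mu_x(P)$ is the same vector for all $x$.

Finally, let $A_V$ be the span of the functions $f_V\mapsto\ind[f_V(p)=v]$; it contains the constants. Let $I=\bigotimes_{V\ne X}A_V$, viewed as a space of functions on types. It is spanned by the indicators of results of probes. Thus $\Ev(P)=\Ev(Q)$ iff $Q-P$ is orthogonal to $I$.

\begin{lemma}\label{lem:support}
If $g\in I$ vanishes on $N$, then $g(f)=\sum_x\psi_x(Z(f),O_x(f))$ for functions $\psi_x$ that vanish outside $B$ and satisfy $\sum_x\psi_x=0$.
\end{lemma}
\begin{proof}
List the variables in topological order as $V_0=X,V_1,\ldots,V_m=O$. A \emph{condition of level $k$} consists of a set $S\subseteq\{V_0,\ldots,V_k\}$ and, for each $V\in S$, a requirement $V\in T_V$, where $T_V$ is a proper (possibly empty) subset of the range of $V$. We require each of $V_1,\ldots,V_k$ to be in $S$ or to be an ancestor of a member of $S$. Let $\sigma^k_x$ be the tuple of values of $V_0,\ldots,V_k$ under action $x$; it is a function of $f_{V_1},\ldots,f_{V_k}$.

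\emph{Claim.} If $h\in A_{V_1}\otimes\cdots\otimes A_{V_k}$ vanishes whenever no $\sigma^k_x$ meets a given condition of level $k$, then $h$ is a linear combination of indicators $\ind[\sigma^k_x=\sigma]$ in which $\sigma$ meets the condition.

For $k=0$, $h$ is a constant. If some action meets the condition, its indicator is the constant $1$; otherwise $h=0$. Let $k\ge1$ and $V=V_k$. Then $V\in S$, since $V$ is not an ancestor of an earlier variable. Choose $v^\circ\notin T_V$ and write
\[
h=\gamma+\sum_p\sum_{v\ne v^\circ}\gamma_{p,v}\,\ind[f_V(p)=v],
\]
with coefficients in $A_{V_1}\otimes\cdots\otimes A_{V_{k-1}}$. Taking $f_V$ to be constantly $v^\circ$ gives $\gamma=0$. Taking $f_V$ to be $v$ at $p$ and $v^\circ$ elsewhere makes $h$ equal to $\gamma_{p,v}$. Hence $\gamma_{p,v}=0$ if $v\notin T_V$. If $v\in T_V$, then $\gamma_{p,v}$ vanishes unless some $\sigma_x^{k-1}$ meets the requirements on $S\setminus\{V\}$ and gives $\Pa(V)$ the setting $p$. This is a condition of level $k-1$ on $(S\setminus\{V\})\cup\Pa(V)$; its subsets are proper because every range has at least two values. By induction, $\gamma_{p,v}$ is a combination of indicators $\ind[\sigma^{k-1}_x=\sigma']$ with $\sigma'$ meeting it. Multiplying such an indicator by $\ind[f_V(p)=v]$ gives $\ind[\sigma^k_x=(\sigma',v)]$. This proves the claim.

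By A1, the claim applies to $g$, with $k=m$ and the condition that $O$ is bad. Thus $g(f)=\sum_x\varphi_x(W_x(f))$, where each $\varphi_x$ vanishes on worlds with an acceptable outcome. By A2, $g$ vanishes on types whose equations are all constant, so $\sum_x\varphi_x=0$. By A2 again, $g$ vanishes on every switch whose path avoids $O$. For such a switch,
\[
0=\varphi_x(w)+\sum_{y\ne x}\varphi_y(w')=\varphi_x(w)-\varphi_x(w').
\]
Now let $w$ and $w^*$ differ only at a mediator $V$. Take a path $X\to U_1\to\cdots\to U_r=V$, and let $w'$ differ from $w$ exactly at $U_1,\ldots,U_{r-1}$. Then $w'$ differs from $w^*$ exactly at $U_1,\ldots,U_r$, so $\varphi_x(w)=\varphi_x(w')=\varphi_x(w^*)$. Hence $\varphi_x$ depends only on $Z$ and $O$.
\end{proof}

Below, ``open'' means open relative to the simplex of models.

\begin{lemma}\label{lem:invariance}
Suppose that a standard is learnable on an open convex set $\mathcal U$ of models with full support. If $P,Q\in\mathcal U$ and $P\equiv Q$, then $\Opt(P)=\Opt(Q)$.
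\end{lemma}
\begin{proof}
We first show that any $P,Q\in\mathcal U$ with $\Ev(P)=\Ev(Q)$ have $\Opt(P)=\Opt(Q)$. Let $x\in\Opt(P)$. For small $\eta>0$, add $\eta(\delta_{f^x}-\delta_{f^+})$ to both models. This leaves $R_x$ unchanged and raises every other score. So $x$ is the only optimal action in the perturbed $P$, and the rule $D$ selects it. The perturbed $Q$ has the same evidence, so $x$ is optimal there too. Letting $\eta\to0$ gives $x\in\Opt(Q)$. The other inclusion is symmetric.

Now suppose that $P\equiv Q$. By Lemma~\ref{lem:support}, $Q-P$ is orthogonal to every member of $I$ that vanishes on $N$. By linear algebra, $Q-P=\kappa+\nu$, where $\kappa\perp I$ and $\nu$ is supported on $N$. Since $I$ contains the constants, $\kappa$ has total mass $0$. Put $P_t=P+t(Q-P)$. By compactness, there is $\tau>0$ such that $P_t+s\kappa\in\mathcal U$ for all $t\in[0,1]$ and $s\in[0,\tau]$. This model has the same evidence as $P_t$. If $t+s\le1$, it also has the same scores as $P_{t+s}$, since the two agree outside $N$. Thus $\Opt(P_t)=\Opt(P_{t+s})$, and finitely many such steps lead from $P$ to $Q$.
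\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\mathcal U$ be an open ball of full-support models around $P$ on which the standard is learnable, and let $T=\Opt(P)$. We find a loss function $\ell$ such that, for $Q$ near $P$,
\begin{equation}\label{eq:local}
\Opt(Q)=\operatorname*{argmin}_{x\in T}\ \ell\cdot(\mu_x(Q)-\mu_x(P)).
\end{equation}
The theorem follows on taking $c_x=-\ell\cdot\mu_x(P)$ for $x\in T$ and $c_x=1-\ell\cdot\mu_x(P)$ otherwise. If $|T|=1$, then (\ref{eq:local}) holds for every $\ell$ by continuity. So assume $|T|\ge2$.

Let $J=(-\eta,\eta)^B$. For a family $\alpha=(\alpha_x)_x$ of vectors in $J$, put
\[
P[\alpha]=P+\sum_x\sum_{(z,o)\in B}\alpha_x(z,o)\bigl(\delta_{t(x,z,o,o^+)}-\delta_{f^+}\bigr).
\]
Choose $\eta$ so small that always $P[\alpha]\in\mathcal U$ and $\Opt(P[\alpha])\subseteq T$. We have $\mu_x(P[\alpha])=\mu_x(P)+\alpha_x$. Since $t(x,z,o,o^+)$ lies only in $C_x$, we also have $R_x(P[\alpha])=F_x(\alpha_x)$ for a continuous, strictly increasing function $F_x$ on $J$.

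If all the $\alpha_x$ are equal, then $P[\alpha]\equiv P$, so $\Opt(P[\alpha])=T$ by Lemma~\ref{lem:invariance}. Hence the functions $F_x$ with $x\in T$ are one and the same function $F$. Fix $x\in T$, and take $\alpha_x=a$ and $\alpha_y=b$ for all $y\ne x$. Then $x$ is optimal iff $F(a)\le F(b)$. Lemma~\ref{lem:invariance} gives
\begin{equation}\label{eq:shift}
F(a)\le F(b)\iff F(a+r)\le F(b+r)
\end{equation}
whenever all four points lie in $J$.

Let $\vec1$ be the all-ones vector. For $a\in J$, there is a unique number $e(a)$ with $F(a)=F(e(a)\vec1)$, and it lies between the least and greatest coordinates of $a$. The functions $e$ and $F$ order $J$ in the same way. For $a,b\in\frac12J$, two applications of (\ref{eq:shift}) give
\[
F(a+b)=F(e(a)\vec1+b)=F\bigl((e(a)+e(b))\vec1\bigr),
\]
so $e(a+b)=e(a)+e(b)$. Therefore $a\mapsto2^ke(2^{-k}a)$, with $k$ large, is a well-defined additive function on $\R^B$ that agrees with $e$ on $\frac12J$. It is bounded near $0$, hence linear. So $e(a)=\ell\cdot a$ on $\frac12J$, and $\ell$ is strictly positive because $F$ is strictly increasing.

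For $Q$ near $P$, the vectors $\alpha_x=\mu_x(Q)-\mu_x(P)$ lie in $\frac12J$, and $Q\equiv P[\alpha]$. Lemma~\ref{lem:invariance} now gives (\ref{eq:local}).
\end{proof}

For the last step we use the Tietze--Nakajima theorem \cite{Tie,Nak}: a closed connected subset of Euclidean space is convex if it is \emph{locally convex}, that is, if each of its points has a neighborhood that meets it in a convex set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The evidence determines every expected loss, which proves the ``if'' direction. Conversely, suppose that the standard is learnable. Let $\Omega_x$ be the set of full-support models $P$ with $x\in\Opt(P)$. It is closed relative to the set of full-support models, and it is locally convex by Theorem~\ref{thm:local}.

\emph{Step 1: the uniform model $P_0$ lies in every $\Omega_x$.} Under $P_0$, each $W_x$ is uniformly distributed, so all the $\mu_x(P_0)$ are equal. For $0<t<1$, let
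\[
P=(1-t)P_0+t\delta_{f^x},\qquad Q=(1-t)\delta_{f^+}+t\delta_{f^x}.
\]
Then $P\equiv Q$. By Lemma~\ref{lem:invariance}, $\Opt$ is constant on the segment $[P,Q)$, so $\Opt(P)\subseteq\Opt(Q)$ by continuity. In $Q$, only $x$ has score $0$. Hence $\Opt(P)=\{x\}$, and letting $t\to0$ gives $P_0\in\Omega_x$.

\emph{Step 2: improving $x$ keeps it optimal.} Write $Q\succeq_xP$ if $\mu_y(Q)-\mu_x(Q)\ge\mu_y(P)-\mu_x(P)$, coordinatewise, for all $y$. Suppose that $P\in\Omega_x$ and $Q\succeq_xP$. The set of $t\in[0,1)$ with $(1-t)P+tQ\in\Omega_x$ contains $0$ and is closed in $[0,1)$. If it contains $t$, it contains some interval $[t,t+\eta)$, by Theorem~\ref{thm:local} and the positivity of the local loss function. So it is all of $[0,1)$. By continuity, every full-support point of $[P,Q]$ lies in $\Omega_x$.

\emph{Step 3: each $P\in\Omega_x$ is joined to $P_0$ by a path in $\Omega_x$.} Given a type $f$, obtain $\tilde f$ by changing $f_O$ to $o^+$ at the one setting of $\Pa(O)$ that arises under $x$. Let $\tilde P$ be the distribution of $\tilde f$ under $P$. If an action $y$ produces the same setting of $\Pa(O)$ as $x$, then $x$ and $y$ have equal outcomes in both $f$ and $\tilde f$. Otherwise the outcome of $y$ is unchanged, while that of $x$ is acceptable in $\tilde f$. In both cases, the contribution to $\mu_y-\mu_x$ does not decrease. Thus $\tilde P\succeq_xP$.

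Moreover, $\mu_x(\tilde P)=0$. For $y\ne x$, the vector $\mu_y(\tilde P)$ is strictly positive, because the types $t(x,z,o^+,o)$ are unchanged and have positive probability. So a point $P'$ of $[P,\tilde P)$ close enough to $\tilde P$ satisfies $P'\succeq_xP_0$. By Steps 1 and 2, both $[P,P']$ and $[P_0,P']$ lie in $\Omega_x$.

\emph{Step 4: the segment $[P_0,P]$ lies in $\Omega_x$.} For small $\eta>0$, the path of Step 3 lies in the compact convex set of models that give each type probability at least $\eta$. The intersection of this set with $\Omega_x$ is compact and locally convex. So is its connected component that contains the path. That component is convex by the Tietze--Nakajima theorem.

\emph{Step 5: conclusion.} Apply Theorem~\ref{thm:local} at $P_0$, and let $\ell$ be the resulting loss function. By Step 1, the constants $c_x$ are all equal. If $P\in\Omega_x$, then by Step 4, $x$ minimizes expected loss in $(1-t)P_0+tP$ for small $t>0$. All actions tie in $P_0$, so $x$ minimizes expected loss in $P$.

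Conversely, let $x$ minimize expected loss in an arbitrary model $P$. For $0<t<1$, the model $(1-t)P+\frac t2(P_0+\delta_{f^x})$ has full support, and $x$ is its only minimizer of expected loss. By the previous paragraph, $x$ is its only optimal action. Letting $t\to0$ gives $x\in\Opt(P)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}

Clearly (b) implies (a). If (c) holds, then by (\ref{eq:qh}), total expected harm differs from $\E_P\sum_is_i(O_x)$ by a term that does not depend on $x$. This gives (b).

\paragraph{(d) implies (c).} Fix a type $f$. A \emph{labeling} $L$ assigns an action to each route. For a directed path $\pi$ from a variable $V$ to $O$, define $\mathrm{val}(\pi)=L(\pi)$ if $V=X$, and otherwise
\[
\mathrm{val}(\pi)=f_V\bigl((\mathrm{val}(U\pi))_{U\in\Pa(V)}\bigr),
\]
where $U\pi$ is $\pi$ with $U$ prepended. Let $O[L]$ be the value of the path consisting of $O$ alone. Induction in topological order shows that if all routes ending in $\pi$ have label $x$, then $\mathrm{val}(\pi)$ is the value of $V$ under action $x$.

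Now set $X$ to $y$ and hold a set $H$ of variables at their values in $W_x(f)$. Label the routes that meet $H$ by $x$ and the others by $y$. We claim that if no variable of $\pi$ after its first variable $V$ is in $H$, then $\mathrm{val}(\pi)$ is the value of $V$ under this intervention. For $V\in H$ this is the observation just made. For $V=X$ it holds because $\pi$ has label $y$. Otherwise it follows from the equation for $V$, by induction. So the intervention yields $O[L]$.

If there is one route, the reachable outcomes are therefore exactly the outcomes $O_y(f)$, whatever $x$ is. Suppose instead that there are two actions and several routes, each with a private variable. Starting from either action $x$, we obtain any labeling by switching to the other action and holding one private variable of each route labeled $x$. So for both actions, the reachable outcomes are all the outcomes $O[L]$.

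\paragraph{(a) implies (d).} Suppose that (d) fails, and fix a bad outcome $o$. We construct a type in which every action yields $o$, the outcome $o^+$ is reachable from one action, and only $o$ is reachable from another. Corollary~\ref{cor:preempt} then shows that (a) fails.

Name three values of each mediator $0,1,2$. When an equation below assigns a value to $O$, read $2$ as $o^+$, and read $0$ and $1$ as $o$. Variables on the paths that we choose copy their predecessor unless we say otherwise. All other variables are constant.

\emph{Case 1: there are at least three actions and at least two routes.} Label two actions $0$ and $1$ and all others $2$; copying $X$ means copying this label. Two distinct routes agree up to a variable $S$, separate there, and first meet again at a variable $J$. We obtain two paths from $S$ to $J$ with disjoint interiors. At least one, say the first, has an interior variable. Use these paths, the common path from $X$ to $S$, and a path from $J$ to $O$. Let $J=2$ if its predecessors on the first and second path have values $1$ and $0$ respectively, and $J=0$ otherwise.

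Every action yields $o$. From action $1$, we reach $o^+$ by holding the predecessor of $J$ on the first path and switching to action $0$. From an action labeled $2$, after switching to an action labeled $k$, both predecessors have values in $\{2,k\}$, whatever is held. So only $o$ is reachable.

In the remaining cases, the actions are $0$ and $1$, and some route has no private variable. Call an edge $S\to J$ that lies on a route a \emph{shortcut} if there is also a longer directed path from $S$ to $J$.

\emph{Case 2: there is a shortcut $S\to J$.} Use a path from $X$ to $S$, the longer path from $S$ to $J$, and a path from $J$ to $O$. Let $U$ be the predecessor of $J$ on the longer path. Let $J=2$ if $(S,U)=(0,1)$, and $J=0$ otherwise. Both actions yield $o$. From action $1$, we reach $o^+$ by holding $U$ and switching to action $0$. From action $0$, held variables on these paths have value $0$, so $U=1$ implies $S=1$. Thus only $o$ is reachable.

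\emph{Case 3: there is no shortcut.} Let $X=v_0\to\cdots\to v_m=O$ be a route with no private variable. Let $j\ge1$ be least such that $v_j$ has a parent, other than $v_{j-1}$, that is $X$ or a mediator. Let $s<m$ be greatest such that $v_s$ has a child other than $v_{s+1}$. Both exist, since there is another route. If $j\ge s+2$, there would be only one path from $X$ to $v_{s+1}$ and only one from $v_{s+1}$ to $O$, so $v_{s+1}$ would be private. Hence $j\le s+1$.

The extra parent gives a path from some $v_q$ to $v_j$, and the extra child gives a path from $v_s$ to some $v_r$, both with interiors off the route. As there is no shortcut, both interiors are nonempty and $r\ge s+2$. The interiors are also disjoint. Otherwise there would be a path of length at least $2$ from $v_s$ to $v_j$, which would force $j=s+1$ and make $v_s\to v_j$ a shortcut. Let $U$ and $U'$ be the last interior variables of the two paths. Note that $j-1\le s\le r-2$, so $v_j$ is a mediator distinct from $v_r$. All variables on the route and in the two interiors copy their predecessors, except that
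\[
v_j=\begin{cases}2&\text{if }(v_{j-1},U)=(0,1),\\ v_{j-1}&\text{otherwise,}\end{cases}
\qquad
v_r=\begin{cases}2&\text{if }(v_{r-1},U')=(2,1),\\ 0&\text{otherwise.}\end{cases}
\]
Both actions yield $o$. From action $1$, we reach $o^+$ by holding $U$ and $U'$ and switching to action $0$. From action $0$, held variables on these paths have value $0$. To reach $o^+$ we would need $U'=1$, and hence $v_s=1$. We would also need $v_{r-1}=2$, and hence $v_{j-1}=0$ and $v_j=\cdots=v_{r-1}=2$. Since $j-1\le s\le r-2$, these requirements contradict each other. \qed

\section{Proofs of Theorems~\ref{thm:sum} and~\ref{thm:stable}}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Call $(z,o,o')$ an \emph{$i$-step} if $s_i(o)=s_i(o')+1$ and all other shortfalls are the same at $o$ and $o'$. Its \emph{size} is $\ell(z,o)-\ell(z,o')$. Take two $i$-steps $(z_k,o_k,o_k')$, $k=1,2$, with sizes $\Delta_1$ and $\Delta_2$. Fix an action $x$, and let $f_1=t(x,z_1,o_1,o_1')$ and $f_2=t(x,z_2,o_2',o_2)$. In a switch along a route, the reachable outcomes are just its two outcomes. So in $f_1$, action $x$ causes one unit of harm to $i$, and in $f_2$ every other action does. No other harm occurs in either type.

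For $1/3<p<2/3$, let $P=p\,\delta_{f_1}+\frac13\delta_{f_2}+(\frac23-p)\delta_{f^+}$. For $y\ne x$, impartiality and strict monotonicity give
\[
R_y(P)=R_x\bigl(\tfrac13\delta_{f_1}+\tfrac23\delta_{f^+}\bigr)<R_x(P).
\]
By Theorem~\ref{thm:main}, $x$ does not minimize expected loss in $P$; that is, $p\Delta_1>\Delta_2/3$. Letting $p\to1/3$ gives $\Delta_1\ge\Delta_2$, and by symmetry $\Delta_1=\Delta_2$. So all $i$-steps have the same size $\lambda_i$. It is positive, since some $i$-step has an acceptable $o'$. On a grid, every outcome $o$ is linked to an acceptable one by a chain containing $s_i(o)$ $i$-steps for each $i$. Hence $\ell(z,o)=\sum_i\lambda_is_i(o)$. If the standard is anonymous, the same argument applies to steps for two different agents.
\end{proof}

We use the following theorem of Kalton and Roberts \cite{KR}. Let $\phi$ be a real function on the subsets of a finite set, with $\phi(\emptyset)=0$ and $|\phi(S\cup T)-\phi(S)-\phi(T)|\le\Delta$ for all disjoint $S$ and $T$. Then there is an additive set function that differs from $\phi$ by at most $45\Delta$ on every set.

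\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $a$ and $b$ be the risk vectors of the two actions. Then $a_i-b_i$ is the difference between the probabilities that $o_i=1$ under the two actions, so the evidence determines $a-b$. The rule that follows the sign of $\lambda\cdot(a-b)$ has excess at most $2\sup_{c\in K}|\Phi(c)-\lambda\cdot c|$. This proves the upper bound.

For the lower bound, fix $\eta>2\varepsilon(\Phi)$. Let $a,b,r\ge0$, with $a+r$ and $b+r$ in $K$. Consider two models with independent agents. The probabilities that $o_i=1$ under the first action only, under the second only, and under both are $(a_i,b_i,r_i)$ in one model and $(a_i+r_i,b_i+r_i,0)$ in the other. The two models have the same evidence. If they favored opposite actions, each by at least $\eta$, every rule would have excess at least $\eta/2$ in one of them. Hence
\begin{equation}\label{eq:approx}
\Phi(a)\ge\Phi(b)+\eta\ \Longrightarrow\ \Phi(b+r)<\Phi(a+r)+\eta.
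\end{equation}

For $c\in\frac12K$, we have $0\le\Phi(c)\le1/4$. Define the numbers $c^+=\min(\Phi(c)+\eta,1/4)$ and $c^-=\max(\Phi(c)-\eta,0)$. For $r\in\frac12K$,
\[
\Phi(c^-\vec1+r)-\eta\ \le\ \Phi(c+r)\ \le\ \Phi(c^+\vec1+r)+\eta.
\]
Each inequality follows from (\ref{eq:approx}) and normalization when $c^\pm=\Phi(c)\pm\eta$, and from monotonicity otherwise. Apply these inequalities again, with $r$ in the role of $c$ and $c^\pm\vec1$ in the role of $r$. This gives $c^-+r^--2\eta\le\Phi(c+r)\le c^++r^++2\eta$, and therefore
\begin{equation}\label{eq:add}
|\Phi(c+r)-\Phi(c)-\Phi(r)|\le4\eta\qquad\text{for all }c,r\in\tfrac12K.
\end{equation}

For a set $S$ of agents, let $q_S$ be the vector that is $1/4$ on $S$ and $0$ elsewhere. By (\ref{eq:add}), the Kalton--Roberts theorem applies to $S\mapsto\Phi(q_S)$ with $\Delta=4\eta$. So there is $\lambda\in\R^n$ such that $\Psi(c)=\Phi(c)-\lambda\cdot c$ satisfies $|\Psi(q_S)|\le180\eta$ for all $S$. The function $\Psi$ also satisfies (\ref{eq:add}), and $M=\sup_K|\Psi|$ is finite. Every $c\in K$ has the form $q_S+r$ with $r\in\frac12K$. By (\ref{eq:add}), $|\Psi(r)|\le\frac12|\Psi(2r)|+2\eta$, so
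\[
|\Psi(c)|\le|\Psi(q_S)|+|\Psi(r)|+4\eta\le186\eta+M/2.
\]
Thus $\mathrm{dist}(\Phi)\le M\le372\eta$. Letting $\eta$ decrease to $2\varepsilon(\Phi)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCHa} S. Beckers, H. Chockler, and J. Y. Halpern. A causal analysis of harm. \emph{NeurIPS}, 2022. arXiv:2210.05327.
\bibitem{BCHb} S. Beckers, H. Chockler, and J. Y. Halpern. Quantifying harm. arXiv:2209.15111. Conference version in \emph{IJCAI}, 2023.
\bibitem{TP} J. Tian and J. Pearl. Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence} 28, 2000.
\bibitem{KI} B. Koch and K. Imai. Statistical decision theory with counterfactual loss. arXiv:2505.08908, version of December 2026.
\bibitem{BP} A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. \emph{UAI}, 1994.
\bibitem{Hal} J. Y. Halpern. \emph{Actual Causality}. MIT Press, 2016.
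\bibitem{RB} A. Raghavan and E. Bareinboim. Counterfactual realizability. \emph{ICLR}, 2025.
\bibitem{KIS} B. Koch, K. Imai, and T. Strzalecki. An axiomatic foundation for decisions with counterfactual utility. arXiv:2605.05521, 2026.
\bibitem{SP} I. Shpitser and J. Pearl. What counterfactuals can be tested. \emph{UAI}, 2007.
\bibitem{ASP} C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. \emph{IJCAI}, 2005.
\bibitem{ST} I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. \emph{Annals of Statistics} 44, 2016.
\bibitem{BG} D. Blackwell and M. A. Girshick. \emph{Theory of Games and Statistical Decisions}. Wiley, 1954.
\bibitem{AG} C. d'Aspremont and L. Gevers. Equity and the informational basis of collective choice. \emph{Review of Economic Studies} 44, 1977.
\bibitem{BS} S. Bikhchandani and U. Segal. Transitive regret. \emph{Theoretical Economics} 6, 2011.
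\bibitem{Har} J. C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy} 63, 1955.
\bibitem{Stab} On the stability of utilitarian aggregation. arXiv:2504.17061, 2025.
\bibitem{KR} N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278:803--816, 1983.
\bibitem{MP} S. Mueller and J. Pearl. Personalized decision making---a conceptual introduction. \emph{Journal of Causal Inference} 11, 2023.
\bibitem{RBT} J. G. Richens, R. Beard, and D. H. Thompson. Counterfactual harm. \emph{NeurIPS}, 2022. arXiv:2204.12993.
\bibitem{DS} A. P. Dawid and S. Senn. Personalised decision-making without counterfactuals. arXiv:2301.11976, 2023.
\bibitem{SS} A. L. Sarvet and M. J. Stensrud. Perspectives on ``harm'' in personalized medicine. \emph{American Journal of Epidemiology}, 2025.
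\bibitem{Saw} A. N. Sawant and M. J. Stensrud. Counterfactual harm: a counter-argument. arXiv:2512.22892, 2025.
\bibitem{WB} D. S. Watson and S. Beckers. Probabilities of causation in nondeterministic causal models. arXiv:2611.18245, 2026.
\bibitem{Tie} H. Tietze. \"Uber Konvexheit im kleinen und im gro{\ss}en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. \emph{Mathematische Zeitschrift} 28:697--707, 1928.
\bibitem{Nak} S. Nakajima. \"Uber konvexe Kurven und Fl\"achen. \emph{T\^ohoku Mathematical Journal} 29:227--230, 1928.
\end{thebibliography}

\end{document}
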